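# Query Replay Can Diverge: Sharp Stability Thresholds for Continual Consolidation

Claude

*Autonomous unpublished manuscript*

## Abstract

Query replay protects earlier edits by storing their queries and regenerating the targets with the pre-update model. We ask whether this protection can itself destroy the memory. We study the closed-form feed-forward write of Cortex on consistent, noiseless edits, where both no replay and replay with stored targets converge. For every large pool of keys in general position, resampling more queries than about half the layer width makes the expected squared error grow exponentially. The constant one half is optimal. For Gaussian streams, we determine the almost-sure threshold and the growth rate: exact writes diverge when the overfitting coefficient of ridgeless regression exceeds two. For a spectrum $i^{-\alpha}$ this means $\alpha>2$, and a constant replay budget then destabilizes arbitrarily wide layers. Reservoir sampling has the same replay distribution at every step, yet converges.

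## 1 Introduction

A learner that cannot revisit its past can still rehearse what it remembers. Such rehearsal preserves the present state of a memory, including any errors it has acquired. Its value over a long sequence of updates therefore depends on whether these errors shrink or accumulate.

Cortex [1] uses this kind of rehearsal to consolidate context into feed-forward network (FFN) weights. It discards old contexts and answers, samples stored queries at each update, and trains the new write to leave the responses to them unchanged. Over 50 factual edits, this *query replay* greatly reduces forgetting. The same paper gives a closed-form down-projection write, $L=\Delta H^\dagger$. We iterate that write under that protocol and ask: **can query replay destroy a memory that would have been learned perfectly without replay?**

It can, and we locate the boundary through three questions. **1)** *Which queries can be replayed safely?* A schedule is safe for all keys exactly when it never returns to a query it has skipped. **2)** *How many can be resampled?* At most about half the FFN width, whatever the geometry of the keys or the write rule. **3)** *When does a typical run diverge?* For Gaussian keys, one spectral quantity decides.

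Existing theory shows that replay with stored labels can increase forgetting [9], but on consistent data the distance to the solution still cannot grow. With regenerated targets, it can grow exponentially.

Our **contributions** are: **1)** We characterize the safe replay schedules (Proposition 3.1). **2)** We prove an optimal half-width limit without distributional assumptions on the keys (Theorem 3.3). **3)** We determine the almost-sure threshold and growth rate for replay from the learner's own history (Theorem 3.4). **4)** We derive the critical spectral exponent and the regularization needed to restore stability (§4).

## 2 Problem Formulation

**Notation.** Let $W_t$ be one FFN down projection after $t$ edits, and let $d$ be the FFN width. Edit $t$ supplies a fixed activation $x_t\in\mathbb R^d$, its *key*, and a target $y_t$. We take the favorable case $y_t=W_\star x_t$, so one matrix satisfies every edit. The replay set is $S_t\subseteq\{1,\dots,t-1\}$. The matrix $H_t$ has first column $x_t$, followed by the replayed keys, and its columns are assumed linearly independent.

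**The write.** Query replay assigns the target $W_{t-1}x_s$ to each $s\in S_t$. With hidden-state squared error and a ridge penalty $\eta\ge0$, the update $W_t=W_{t-1}+L$ minimizes
$$\|Lx_t-(y_t-W_{t-1}x_t)\|^2+\sum_{s\in S_t}\|Lx_s\|^2+\eta\|L\|_F^2 .$$
For $\eta=0$ we take the minimum-norm solution and call the write *exact*. This is the rank-one case of the write in [1, Proposition A.4].

**Error recursion.** Let $u$ be the first coordinate vector. Each row $e_t^\top$ of $W_t-W_\star$ satisfies
$$e_t=A_te_{t-1},\qquad A_t=I-v_tx_t^\top,\qquad v_t=H_t(H_t^\top H_t+\eta I)^{-1}u. \tag{1}$$
For an exact write,
$$v_t^\top x_t=1,\qquad v_t^\top x_s=0\quad(s\in S_t). \tag{2}$$
Thus $A_t$ is a projection, generally an oblique one.

**Replay settings.** Let $b$ be the replay budget.

- In the *pool* setting, edits recur among $N$ keys, all of which have entered the buffer. Each step independently draws a uniform key to edit and $b$ uniform other keys to replay.
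- In the *stream* setting, keys are i.i.d. Each $S_t$ is an independently drawn uniform subset of the history, of size $\min(b,t-1)$.

In both settings below, the empirical second-moment matrix of the keys has a positive definite limit. The average squared error on the edited facts therefore has the same exponential rate as $\|W_t-W_\star\|_F^2$.

## 3 Stability of Query Replay

We consider *which* queries to replay (§3.1), *how many* to replay (§3.2), and *when* replay diverges (§3.3).

### 3.1 Which Queries to Replay: Nested Schedules

**Motivation.** A skipped query can acquire an error, which later replay protects. Call a schedule *nested* if $S_t\subseteq S_{t-1}\cup\{t-1\}$ for all $t\ge2$.

**Proposition 3.1 (Safe schedules).** *Consider exact writes.*

1. *Under a nested schedule, query replay coincides with replay of the true targets, and*
$$\|e_t\|^2\le\|e_{t-1}\|^2-(x_t^\top e_{t-1})^2/\|x_t\|^2. \tag{3}$$
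2. *If nesting fails at step $t$, linearly independent unit keys in $\mathbb R^t$ can make $\|e_t\|/\|e_0\|$ arbitrarily large.*

*Proof.* Under nesting, (2) and induction give $x_s^\top e_t=0$ for $s\in S_t\cup\{t\}$. The regenerated targets are therefore correct, and $e_t=(I-H_tH_t^\dagger)e_{t-1}$. This is an orthogonal projection whose kernel contains $x_t$, which gives (3).

For the second claim, take $s\in S_t\setminus(S_{t-1}\cup\{t-1\})$ and an orthonormal basis $o_1,\dots,o_t$. Set $e_0=o_{t-1}$, $x_j=o_j$ for $j\le t-2$, and
$$x_{t-1}=(o_{t-1}+o_s)/\sqrt2,\qquad x_t=\sqrt{1-\varepsilon^2}\,o_s+\varepsilon o_t .$$
The first $t-2$ edits change nothing. Next, $v_{t-1}=x_{t-1}$ and $e_{t-1}=(o_{t-1}-o_s)/2$. Finally $v_t=o_t/\varepsilon$, so $\|e_t\|\ge\sqrt{1-\varepsilon^2}/(2\varepsilon)$. ∎

For i.i.d. keys, (3) gives the Kaczmarz bound [6]
$$\mathbb E\|e_t\|^2\le(1-\nu)^t\|e_0\|^2,\qquad \nu=\lambda_{\min}\big(\mathbb E[xx^\top/\|x\|^2]\big).$$
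This covers no replay and first-in-first-out buffers. It also covers reservoir sampling [19] when the whole reservoir is replayed. A reservoir is a uniform $b$-subset of the history at each time, so it differs from the stream setting only in how successive replay sets are coupled.

### 3.2 How Many to Replay: The Half-Width Limit

**Motivation.** A write must be long when the new key lies close to the span of the replayed keys. A favorable key geometry or a preconditioner might seem to avoid this. The following iteration of Welch's inequality [20] holds in every metric and rules out both.

Vectors in $\mathbb R^d$ are in *general position* if any $d$ of them are linearly independent. For $1\le b<d\le N$, put
$$\Lambda=\frac{d\,(N-b)}{N\,(d-b)} .$$

**Lemma 3.2 (Loss of distance).** *Let $p_1,\dots,p_N$ be in general position. Let $a_k$ be the mean logarithm of the squared distance from a uniform $p_i$ to the span of $k$ uniform others. Then $a_0-a_b\ge\log\Lambda$.*

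*Proof.* Fix $k<b$ and condition on $k$ spanning vectors. Project the other $N'=N-k$ vectors onto their orthogonal complement, of dimension $d'=d-k$, and normalize them to $\hat p_i$. Adding $p_j$ to the span multiplies the squared distance of $p_i$ by $1-\langle\hat p_i,\hat p_j\rangle^2$.

The Gram matrix of the $\hat p_i$ has trace $N'$ and rank at most $d'$. Hence $\sum_{i,j}\langle\hat p_i,\hat p_j\rangle^2\ge N'^2/d'$, and the multiplier has mean at most $\frac{N'(d'-1)}{(N'-1)d'}$ over distinct pairs. Jensen's inequality gives
$$a_k-a_{k+1}\ge\log\frac{(d-k)(N-k-1)}{(d-k-1)(N-k)} .$$
The sum over $k<b$ telescopes to $\log\Lambda$. ∎

An *exact write rule* is any function $v(i,S)$ of the edited index and the replay set that satisfies (2). Examples include minimum-norm writes in any fixed metric.

**Theorem 3.3 (Half-width limit).** *For every pool in general position and every exact write rule, there is a proper subspace $U$ such that each $e_0\notin U$ satisfies*
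$$\mathbb E\|e_t\|^2\ge c\Big(1+\frac{\Lambda-2}{d}\Big)^t\qquad\text{for all }t,$$
*with $c>0$ independent of $t$. For the exact write (1) and $N\ge2d$, one can take $U=\{0\}$. The bound grows exponentially whenever*
$$b>\frac{d}{2-d/N}.$$

*Proof.* The map $\mathcal T(M)=\mathbb E[A^\top MA]$ on symmetric matrices preserves the positive semidefinite cone. Let $\rho$ be its spectral radius. For $r>\rho$, the matrix $M=\sum_{k\ge0}r^{-k}\mathcal T^k(I)$ is positive definite and satisfies $\mathcal T(M)\preceq rM$. Since $v^\top x_i=1$,
$$rd\ge\operatorname{tr}\big(M^{-1}\mathcal T(M)\big)=d-2+\mathbb E\big[(v^\top Mv)(x_i^\top M^{-1}x_i)\big].$$

Put $p_j=M^{-1/2}x_j$. By (2), $M^{1/2}v$ has inner product one with $p_i$ and is orthogonal to $p_s$ for $s\in S$. Therefore
$$(v^\top Mv)(x_i^\top M^{-1}x_i)\ge\frac{\|p_i\|^2}{\operatorname{dist}^2(p_i,\operatorname{span}\{p_s:s\in S\})}.$$
By Jensen's inequality and Lemma 3.2, the right side has mean at least $\Lambda$. Letting $r\downarrow\rho$ gives $\rho\ge1+(\Lambda-2)/d$.

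A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [22]. So $\mathcal T(M_\star)=\rho M_\star$ for some nonzero $M_\star\succeq0$. Independence of the steps gives $\mathbb E[e_t^\top M_\star e_t]=\rho^te_0^\top M_\star e_0$. Take $U=\ker M_\star$.

Now consider the write (1) with $N\ge2d$, and suppose $0\ne e\in U$. Then $Ae\in U$ for every $(i,S)$, so $v(i,S)\in U$ whenever $x_i^\top e\ne0$. At least $N-d+1>d$ keys have this property. For any set $J$ of $b+1$ such keys, the vectors $v(i,J\setminus\{i\})$ form the dual basis of their span. Hence $U$ contains all these keys, so $U=\mathbb R^d$, a contradiction. ∎

**Optimality.** The bound on $b$ tends to $d/2$ as the pool grows. For independent isotropic Gaussian keys and the exact write (1),
$$\mathbb E\|v\|^2\|x\|^2=1+\mathbb E\frac{\chi_b^2}{\chi^2_{d-b}}=\frac{d-2}{d-b-2}.$$
By rotation invariance and the trace identity above, $\mathbb E[A^\top A]\prec I$ when $b<d/2-1$. By the strong law for U-statistics (Appendix A.1), a Gaussian pool almost surely has $\mathcal T(I)\prec I$ for all large $N$. The constant one half is therefore optimal.

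### 3.3 When Replay Diverges: A Spectral Threshold

**Motivation.** Theorem 3.3 concerns an expectation, which rare runs could dominate. It also leaves open whether much smaller budgets can fail. We settle both points for Gaussian streams.

Let $x_t\sim\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $n=b+1<d$. Define $\kappa>0$ by
$$\sum_i\ell_i+\frac\eta\kappa=n,\qquad \ell_i=\frac{\lambda_i}{\lambda_i+\kappa},$$
and set
$$\phi=\frac1n\sum_i\ell_i,\qquad \mathcal E=\frac{n}{n-\sum_i\ell_i^2},\qquad F(g)=\frac{\mathcal E}{n}\sum_i\frac{\ell_i^2}{g+2\ell_i}.$$
Here $\mathcal E$ is the *overfitting coefficient* of ridge regression on $n$ examples [14]. The number $\phi$ approximates $\mathbb E[x_t^\top v_t]$, the fraction of the new residual removed by a write. Exact writes have $\phi=1$.

**Theorem 3.4 (Almost-sure threshold).** *For each $B\ge1$ there is $C=C(B)$ with the following property. Suppose $n\ge C$, $\mathcal E\le B$ and $W_0\ne W_\star$. In the stream setting, let $\chi_-$ and $\chi_+$ be the lower and upper limits of $\frac nt\log\|W_t-W_\star\|_F^2$ as $t\to\infty$. Almost surely:*

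1. *If $\phi\mathcal E<2-C/\sqrt n$, then $\chi_+<0$.*
2. *If $\phi\mathcal E>2+C/\sqrt n$, then $\chi_->0$. Moreover $|\chi_\pm-\gamma|\le C/\sqrt n$, where $\gamma>0$ is the unique solution of $F(\gamma)=1$.*

The constant does not depend on the width or the condition number. Appendix A gives the proof. Its central estimate concerns the potential $e^\top(\Sigma+\kappa I)e$. On average, a write removes about $2/n$ times the current risk $e^\top\Sigma e$ from this potential and adds about $\phi\mathcal E/n$ times the same risk.

## 4 Analysis

We examine four design questions. **RQ1:** Is the half-width limit visible in individual runs? **RQ2:** Does a wider layer prevent divergence? **RQ3:** How much regularization is enough? **RQ4:** Do the Cortex experiments test this effect?

**RQ1: Isotropic streams diverge almost surely beyond half the width.** For $\Sigma=I$, $\eta=0$ and fixed $\beta=n/d$, we have $\ell_i=\beta$ and $\mathcal E=1/(1-\beta)$. For large $n$, the error converges to zero if $\beta<1/2$ and diverges if $\beta>1/2$. In the latter case $\gamma=\beta(2\beta-1)/(1-\beta)$. The rate per edit, $\gamma/n$, matches the large-pool bound of Theorem 3.3 to leading order.

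**RQ2: Width does not help when the spectrum decays quickly.**

**Corollary 4.1 (Power-law keys).** *Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and choose $\eta$ to give a fixed $\phi\in(0,1]$. For all sufficiently large $n$ and $d/n$, the error almost surely diverges exponentially if*
$$\phi>\frac{2\alpha}{3\alpha-2},$$
*and converges exponentially under the reverse strict inequality. In particular, exact writes diverge for $\alpha>2$ and converge for $\alpha<2$.*

*Proof.* Put $k=\kappa^{-1/\alpha}$, so that $\ell_i=(1+(i/k)^\alpha)^{-1}$. Let $I_r=\int_0^\infty(1+s^\alpha)^{-r}ds$. The bounds $\frac12\min(\lfloor k\rfloor,d)\le\phi n\le kI_1$ show that $k\to\infty$ and $d/k\to\infty$. Hence $\sum_i\ell_i^r\sim kI_r$ for $r=1,2$. Integration by parts gives $I_2=(1-1/\alpha)I_1$, so $\mathcal E\to(1-\phi+\phi/\alpha)^{-1}$. Apply Theorem 3.4. ∎

For $\alpha>2$, one fixed replay budget therefore destabilizes every sufficiently wide layer.

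**RQ3: Writing less than two thirds of each edit is safe for every Gaussian spectrum.** Since $\ell_i^2\le\ell_i$, we have $\mathcal E\le1/(1-\phi)$. Any fixed $\phi<2/3$ gives $\mathcal E\le3$ and $\phi\mathcal E\le\phi/(1-\phi)<2$. The error then converges for all large $n$, whatever $\Sigma$ is. Letting $\alpha\to\infty$ in Corollary 4.1 shows that $2/3$ cannot be increased. This remedy weakens each write, whereas a nested schedule keeps writes exact.

**RQ4: The reported experiments do not isolate the effect.** Cortex adds up to two queries per edit and replays at most 50. Its whole history fits in the budget through edit 26 of 50, whereas Theorem 3.4 describes histories much longer than the budget. Its fixed-QA control stores answer strings but recomputes the teacher targets, so in our model it also follows (1). A direct test would compare resampling with a reservoir of the same size over a long edit sequence.

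## 5 Related Work

We first relate query replay to other forms of rehearsal and editing, then credit the methods behind the analysis.

### 5.1 Rehearsal and Sequential Editing

**Self-generated targets.** Pseudorehearsal [2] and learning without forgetting [4] train against a model's own earlier outputs. Frean and Robins [3] analyze pseudorehearsal in linear networks and find that it can fail in low dimension but succeeds in high dimension. Theirs is the closest earlier analysis, and the projected write (1) is not new; it also underlies orthogonal gradient descent [5]. Our results concern long products of these writes, where failure persists in high dimension.

**Stored targets.** Without replay, continual linear regression is a Kaczmarz iteration with vanishing forgetting under random orderings [7, 8]. Replay with stored labels can increase forgetting [9], and its errors have closed forms for Gaussian data [10]. On consistent, noiseless data these updates are orthogonal projections, so they cannot diverge.

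**Collapse of sequential editors.** M. Liu et al. [11] derive exponential weight growth from an empirical assumption that target norms grow with the weights. B. Liu et al. [12] prove constant, logarithmic and linear growth bounds, assuming bounded residuals. Our targets are fixed and consistent, and the growth of the residuals is proved.

### 5.2 Methods

**Oblique projections.** Recursion (1) is a Kaczmarz method with mismatched adjoint, for which Lorenz et al. [13] give sufficient convergence conditions. Here replay determines the mismatch, which permits a sharp criterion. Lemma 3.2 serves only as a tool; related bounds for random subsets of a frame appear in [21].

**Overfitting and spectra.** The coefficient $\mathcal E$ and its power-law limit $\alpha$ are known from regression [14, 15]. Our leave-one-out estimates follow the standard resolvent method [16, 17]. The equation $F(\gamma)=1$ is analogous to the Malthusian-exponent equation for stochastic gradient descent [18].

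## 6 Conclusion and Future Work

Regenerating replay targets costs nothing under a nested schedule, but under resampling it can turn convergence into exponential divergence. Half the width is the limit for every large pool in general position, and $\phi\mathcal E=2$ is the threshold for Gaussian streams. These results concern one projection with fixed keys, squared loss and one key per edit. They do not establish divergence of the full Cortex system, which also uses KL supervision and cached general examples. Future work includes almost-sure thresholds for non-Gaussian keys, finite-time bounds for streams, and writes that change the features.

## Appendix A: Proof of the Spectral Threshold

We first analyze one write on independent keys, then transfer the estimates to replay from the history.

### A.1 Conventions and tools

Rotating coordinates and scaling $\Sigma$ and $\eta$ together, we may assume that $\Sigma$ is diagonal and $\kappa=1$. Then
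$$\eta+\sum_i\ell_i=n,\qquad \eta+\sum_i\ell_i(1-\ell_i)=\frac n{\mathcal E}\ge\frac nB. \tag{4}$$
Write $\delta=n^{-1/2}$, and $\|\cdot\|_p$ for the $L^p$ norm. Constants depend only on $B$ and $p$, and $n$ is large in terms of these. Only finitely many values of $p$ are needed. We use three known results.

- **Gordon [23].** Let $z_j$ be independent standard Gaussian vectors in $\mathbb R^n$, let $0\le\mu_j\le1$, and let $m=\sum_j\mu_j\ge1$. Gordon's min–max comparison and Gaussian concentration give, for $r\ge0$,
$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_j\mu_jz_jz_j^\top\big)^{1/2}\le\sqrt{m-1}-\sqrt n-r\Big)\le e^{-r^2/2}.$$
- **Carbery–Wright [24].** A nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|f|\le\varepsilon\|f\|_2)\le C\sqrt\varepsilon$, with $C$ absolute.
- **Hoeffding [25].** The average of an integrable symmetric function over all $k$-subsets of $t$ i.i.d. variables converges almost surely to its mean as $t\to\infty$.

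Let the rows of $Z\Sigma^{1/2}$ be $n$ independent keys, the first being the new key $x$. Let $z_1,\dots,z_d\in\mathbb R^n$ be the columns of $Z$. Add an independent standard Gaussian $z_0$ with $\lambda_0=0$, and define
$$K=\eta I+\sum_j\lambda_jz_jz_j^\top,\quad K_i=K-\lambda_iz_iz_i^\top,\quad q_i=z_i^\top K_i^{-1}z_i,\quad \tau=\operatorname{tr}K^{-1}.$$
The write direction is $v=\Sigma^{1/2}Z^\top K^{-1}u$.

Set $\mu_j=\ell_j(2-\ell_j)\le\min(1,2\lambda_j)$. By (4),
$$\sum_j\mu_j\ge n+\frac nB-2\eta,\qquad\text{hence}\qquad \eta+\sum_{j>n}\lambda_j\ge\frac n{2B}. \tag{5}$$

### A.2 Moments of one write

**Lemma A.1 (Resolvent bounds).** *Uniformly in $0\le i\le d$:*

1. *The operator norm of $K_i^{-1}$ is $O(1/n)$ in $L^p$.*
2. *$\|1/q_i\|_p=O(1)$.*
3. *$\|\tau-1\|_p+\|q_i-1\|_p=O(\delta)$.*

*Proof.* (1) The claim is immediate if $\eta\ge n/(4B)$. Otherwise put $G=\sum_{j\ne i}\mu_jz_jz_j^\top\preceq2K_i$. By (5), $m=\sum_{j\ne i}\mu_j\ge(1+c)n$. Gordon's bound gives $\lambda_{\min}(G)\ge c'n$ outside an event of probability $e^{-c'n}$.

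To control that event, note that $1/(G^{-1})_{aa}$ is the squared distance from one Gaussian row to the span of the other $n-1$. Given those rows, it is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1]$ and total at least $m-n$. Its Laplace transform is therefore at most $(1+2s)^{-(m-n)/2}$, so its negative moments are at most those of $\chi^2_{m-n}$. Hence $\|\operatorname{tr}G^{-1}\|_{2p}=O(1)$, and Cauchy–Schwarz finishes the bound.

(2) Let $J=\{j:\lambda_j>4B\}$. Each $j\in J$ has $\ell_j^2\ge1-\frac1{2B}$, while $\sum_j\ell_j^2\le(1-\frac1B)n$. Thus $|J|\le(1-\frac1{2B})n$. Also $\eta+\sum_{j\notin J}\lambda_j\le(4B+1)n$ by (4).

Let $y$ be the component of $z_i$ orthogonal to $\{z_j:j\in J\setminus\{i\}\}$. Cauchy–Schwarz gives $\|y\|^4=(z_i^\top y)^2\le q_i\,y^\top K_iy$, so
$$\frac1{q_i}\le\frac1{\|y\|^2}\Big(\eta+\sum_{j\notin J,\,j\ne i}\lambda_j\frac{(z_j^\top y)^2}{\|y\|^2}\Big).$$
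Here $\|y\|^2$ is chi-squared with at least $n/(2B)$ degrees of freedom, and each ratio in the sum is $\chi^2_1$. Hölder's and Minkowski's inequalities give the claim.

(3) Eigenvalue interlacing gives
$$|\operatorname{tr}K_i^{-k}-\operatorname{tr}K^{-k}|\le\|K_i^{-1}\|_{\rm op}^k,\qquad k=1,2. \tag{6}$$
Given $K_i$, the centered quadratic form $q_i-\operatorname{tr}K_i^{-1}$ has $L^p$ norm $O(\|K_i^{-1}\|_F)$. Part 1 now yields $\|q_i-\tau\|_p=O(\delta)$ and $\|\tau\|_p=O(1)$.

Put $\psi_i(q)=\lambda_iq/(1+\lambda_iq)$. The Sherman–Morrison formula gives
$$n=\operatorname{tr}(K^{-1}K)=\eta\tau+\sum_i\psi_i(q_i).$$
Moreover $|\psi_i(q_i)-\psi_i(\tau)|\le\ell_i\max(1,1/q_i)\,|q_i-\tau|$. Hence $\Psi=\frac1n\big(\eta\tau+\sum_i\psi_i(\tau)\big)$ satisfies $\|\Psi-1\|_p=O(\delta)$. By (4),
$$|\Psi-1|=\frac{|\tau-1|}n\Big(\eta+\sum_i\frac{\lambda_i}{(1+\lambda_i)(1+\lambda_i\tau)}\Big)\ge\frac{|\tau-1|}{B\max(1,\tau)}.$$
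Hölder's inequality completes the proof. ∎

For the rest of this subsection and the next, $x_i$, $v_i$ and $e_i$ denote coordinates. Define $\zeta_i$ and $\xi_i$ by
$$x_i=\sqrt{\lambda_i}\,\zeta_i,\qquad v_i=\frac{\sqrt{\lambda_i}}{n(1+\lambda_i)}\,\xi_i .$$

**Lemma A.2 (Coordinates of the write).** *Uniformly in $i\ne j$,*
$$\|\xi_i\|_p=O(1),\qquad \mathbb E[\zeta_i\xi_i]=1+O(\delta),\qquad \mathbb E[\zeta_j^2\xi_i^2]=\mathcal E+O(\delta).$$

*Proof.* We have $\zeta_i=z_i^\top u$. Sherman–Morrison gives
$$\xi_i=\frac{1+\lambda_i}{1+\lambda_iq_i}\,\tilde\xi_i,\qquad \tilde\xi_i=n\,z_i^\top K_i^{-1}u.$$
The prefactor lies between $1$ and $1/q_i$, and $\tilde\xi_i$ is Gaussian given $K_i$. By Lemma A.1, $\|\tilde\xi_i\|_p=O(1)$ and $\|\xi_i-\tilde\xi_i\|_p=O(\delta)$. It therefore suffices to treat $\tilde\xi_i$.

By rotation invariance, we may average each expectation over unit vectors $u$. Put $\omega=n\,\mathbb E\operatorname{tr}K^{-2}=O(1)$. Integrating over $z_i$ and using (6) and Lemma A.1,
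$$\mathbb E[\zeta_i\tilde\xi_i]=\mathbb E\operatorname{tr}K_i^{-1}=1+O(\delta),\qquad \mathbb E\tilde\xi_i^2=n\,\mathbb E\operatorname{tr}K_i^{-2}=\omega+O(\delta),$$
$$\mathbb E[\zeta_j^2\tilde\xi_i^2]=\frac n{n+2}\,\mathbb E\big[\|z_j\|^2\operatorname{tr}K_i^{-2}+2z_j^\top K_i^{-2}z_j\big]=\omega+O(\delta).$$
The last step uses that $\|z_j\|^2/n-1$ is $O(\delta)$ in $L^2$.

To identify $\omega$, multiply the identity $u^\top K^{-1}u=\|v\|^2+\eta\|K^{-1}u\|^2$ by $n$ and take expectations. By (4),
$$1+O(\delta)=\frac1n\sum_i\ell_i(1-\ell_i)\,\mathbb E\xi_i^2+\frac{\eta\omega}n=\frac\omega{\mathcal E}+O(\delta).\qquad∎$$

In particular, $\mathbb E[x^\top v]=\frac1n\sum_i\ell_i\,\mathbb E[\zeta_i\xi_i]=\phi+O(\delta)$.

### A.3 Drift of the potential

Fix $g\in[0,B]$. Put $w_i=1/(g+2\ell_i)$ and $M=\operatorname{diag}(\lambda_iw_i)$. On the ellipsoid $\mathcal S=\{e:e^\top Me=1\}$, define
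$$R=e^\top\Sigma e\in[2\ell_d,\,B+2],\qquad a=v^\top Me,$$
$$Y=(Ae)^\top M(Ae)-1=-2(x^\top e)\,a+(x^\top e)^2\,v^\top Mv .$$

**Lemma A.3 (Mean and fluctuations).** *Uniformly on $\mathcal S$,*
$$n\,\mathbb EY=g+\big(F(g)-1+O(\delta)\big)R,\qquad \mathbb EY^2=O(Rn^{-3/2}),\qquad \mathbb EY^{10}=O(R^5n^{-5}).$$

*Proof.* Replacing $z_j$ by $-z_j$ changes the signs of $x_j$ and $v_j$ and fixes the other coordinates. So $\mathbb E[vx^\top]$, $\mathbb E[vv^\top]$ and $\mathbb E[(v^\top Mv)xx^\top]$ are diagonal. We also have $v^\top Mv=n^{-2}\sum_iw_i\ell_i^2\xi_i^2$ and $w_i\ell_i\le1/2$. Therefore
$$n\,\mathbb EY=\sum_j\lambda_je_j^2\Big(-2w_j\ell_j\,\mathbb E[\zeta_j\xi_j]+\frac1n\sum_iw_i\ell_i^2\,\mathbb E[\zeta_j^2\xi_i^2]\Big).$$
The term $i=j$ is $O(1/n)$. By Lemma A.2 and $-2w_j\ell_j=gw_j-1$, the bracket equals $gw_j-1+F(g)+O(\delta)$. This proves the first claim.

Minkowski's inequality gives $\|v^\top Mv\|_p=O(1/n)$. Since $a^2\le v^\top Mv$, we get $\|a\|_p=O(\delta)$. Diagonality gives the stronger second-moment bound
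$$\mathbb Ea^2=n^{-2}\sum_i(\lambda_iw_ie_i^2)\,w_i\ell_i^2\,\mathbb E\xi_i^2=O(n^{-2}).$$
Since $\|x^\top e\|_p=O(\sqrt R)$, Hölder's inequality gives
$$\mathbb E[(x^\top e)^2a^2]\le\|a\|_2\,\|a\|_4\,\|x^\top e\|_8^2=O(Rn^{-3/2}).$$
In $L^p$, the first term of $Y$ is $O(\sqrt{R/n})$ and the second is $O(R/n)$. Both remaining claims follow. ∎

Almost-sure growth also requires that rare writes cannot erase too much error. Let $X$ have the $b$ replayed keys as rows, and let $\mathbb E_x$ average over the new key alone. Block inversion gives
$$v=\frac{Qx}{D},\qquad Q=I-X^\top(XX^\top+\eta I)^{-1}X,\qquad D=\eta+x^\top Qx=\frac1{u^\top K^{-1}u}.$$
By rotation invariance, $D$ has the law of $\|z_0\|^2/q_0$. Lemma A.1 gives $\mathbb ED=O(n)$. Write $\log^\pm s=\max(\pm\log s,0)$.

**Lemma A.4 (Lower tail).** *For every full-rank $X$ and every $e\in\mathcal S$,*
$$\mathbb E_x\big[(\log^-(1+Y))^2\big]\le C_0\,(1+\mathbb E_xD).$$

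*Proof.* Cauchy–Schwarz gives $1+Y\ge(e^\top MAe)^2=(f/D)^2$, where
$$f=\eta+x^\top Qx-(x^\top e)(x^\top QMe).$$
Write $f=\eta+\zeta^\top\Gamma\zeta$, with $x=\Sigma^{1/2}\zeta$ and $\Gamma$ symmetric. Then $\mathbb E_xf^2=(\eta+\operatorname{tr}\Gamma)^2+2\|\Gamma\|_F^2$.

The conditions $Xx=0$ and $e^\top x=0$ define a subspace of vectors $\zeta$ of codimension at most $n$. On it, $\zeta^\top\Gamma\zeta=\zeta^\top\Sigma\zeta$. The trace of $\Gamma$ on this subspace is therefore at least $\sum_{j>n}\lambda_j$. Its trace on the orthogonal complement has absolute value at most $\sqrt n\,\|\Gamma\|_F$. By (5),
$$\frac n{2B}\le|\eta+\operatorname{tr}\Gamma|+\sqrt n\,\|\Gamma\|_F\le2\sqrt{n\,\mathbb E_xf^2}.$$
Hence $\mathbb E_xf^2\ge1$ for large $n$, and Carbery–Wright gives $\mathbb E_x(\log^-|f|)^2=O(1)$. Finally, $\log^-(1+Y)\le2\log^-|f|+2\log^+D$ and $(\log^+D)^2\le D$. ∎

We have $\log(1+Y)\ge Y-Y^2-\mathbf 1_{\{Y<-1/2\}}\log^-(1+Y)$. The arithmetic–geometric mean inequality gives
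$$\mathbf 1_{\{Y<-1/2\}}\log^-(1+Y)\le\frac{n^3}R(2Y)^{10}+\frac R{n^3}\big(\log^-(1+Y)\big)^2 .$$
Consequently $h_-(X,e)\le\mathbb E_x\log(1+Y)\le h_+(X,e)$, where
$$h_+=\mathbb E_xY,\qquad h_-=\mathbb E_x\Big[Y-Y^2-\frac{n^3}R(2Y)^{10}-\frac{C_0R}{n^3}(1+D)\Big].$$
By Lemma A.3 and $\mathbb ED=O(n)$, uniformly on $\mathcal S$,
$$n\,\mathbb E_Xh_\pm(X,e)=g+\big(F(g)-1+O(\delta)\big)R. \tag{7}$$

### A.4 Replay from the history

*Proof of Theorem 3.4.* Subscripts now denote time. It suffices to treat each nonzero row $e_0$. The event $e_t=0$ requires $Qx_t$ to be parallel to $e_{t-1}$. This has conditional probability zero, because $Q$ has rank at least $d-b\ge2$. So all $e_t$ are nonzero almost surely.

For $t>b$, put
$$G_t=\log\frac{e_t^\top Me_t}{e_{t-1}^\top Me_{t-1}},$$
and let $\hat e_{t-1}$ be the normalization of $e_{t-1}$ to $\mathcal S$. Let $\mathcal F_{t-1}$ contain the keys and replay sets before time $t$. Then $\mathbb E[G_t\mid\mathcal F_{t-1}]$ lies between the averages of $h_-(X_S,\hat e_{t-1})$ and $h_+(X_S,\hat e_{t-1})$ over all $b$-subsets $S$ of the history.

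Each $h_\pm$ is a finite sum $\sum_kc_k(X)\pi_k(e)$. The $c_k$ are integrable and symmetric in the rows of $X$, and the $\pi_k$ are continuous on the compact set $\mathcal S$. Apply Hoeffding's strong law to each $c_k$. The two averages then converge almost surely to $\mathbb E_Xh_\pm(X,e)$, *uniformly* in $e\in\mathcal S$. Uniformity lets us substitute $\hat e_{t-1}$, although it depends on the history.

Next, $\log^2(1+Y)\le Y^2+(\log^-(1+Y))^2$. By Lemmas A.2 and A.4, $\sup_{e\in\mathcal S}\mathbb E_x\log^2(1+Y)$ is bounded by an integrable function of $X$. The rows of $X_{S_t}$ are marginally i.i.d., so $\sup_t\mathbb EG_t^2<\infty$. The martingale strong law gives
$$\frac1t\sum_{b<s\le t}\big(G_s-\mathbb E[G_s\mid\mathcal F_{s-1}]\big)\to0\quad\text{almost surely}.$$

The $G_s$ telescope, and $M$ is positive definite. By (7), almost surely,
$$g+\min_{\mathcal S}\big(F(g)-1-C_1\delta\big)R\ \le\ \chi_-\ \le\ \chi_+\ \le\ g+\max_{\mathcal S}\big(F(g)-1+C_1\delta\big)R .$$

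Take $g=0$. Since $F(0)=\phi\mathcal E/2$ and $R\ge2\ell_d>0$, both sign claims follow.

If $\phi\mathcal E>2$, then $F(0)>1$. The function $F$ is strictly decreasing and satisfies $F(g)\le(\mathcal E-1)/g$. So $F(\gamma)=1$ has a unique solution $\gamma\in(0,B]$. Taking $g=\gamma$ gives $|\chi_\pm-\gamma|\le C_1(B+2)\delta$. ∎
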